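# The Cost of Composition: Lower Bounds for Deriving Salient Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rules are needed to express the compositional model of salient curves of Felzenszwalb and McAllester as a lightest derivation problem. We consider sets of additive rules, cyclic or not, that compute the weight of the best curve in an $n\times n$ image for every table of non-negative segment costs, when curves can have $\Theta(n)$ segments. The original formulation has $O(n^6)$ rules. We show that every formulation has $\Omega(n^6/\log^3 n)$ rules.

We also show that the smallest formulation as a shortest path problem has $n^{\Theta(\log n)}$ rules. More generally, for $1\le s\le\log n$, the smallest pipeline of $s$ shortest path problems has $n^{\Theta((\log n)/s)}$ rules. The lower bounds are unconditional, and they allow an additive error of $n^{-\epsilon}$ for any fixed $\epsilon>0$.

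## 1. Introduction

A lightest derivation problem describes an optimization task by weighted rules that build large structures from small ones. Felzenszwalb and McAllester (2007) extended A* search from graphs to such problems, and called the resulting algorithm A\*LD. In one of their applications the rules have two antecedents. Two curves that meet at a point are joined into a longer curve, at a cost that depends on the angle formed by their three endpoints. Repeating this composition favors curves that are straight at every scale. Local models, such as those of Montanari (1971) and Shashua and Ullman (1988), do not express this preference.

The compositional model is expensive. An $n\times n$ image supplies only $O(n^2)$ segment costs, but the rules range over triples of pixels, so there are $\Theta(n^6)$ of them. Better implementations of Knuth's (1977) algorithm reduce the overhead per rule (Chen, Chung, Chen, & Chen, 2027), but not the number of rules.

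One could hope to do better by changing the rules, since the same objective can be expressed in many ways. A curve could be traced from one end, grown from the middle, or assembled from disconnected pieces. A statement could record a direction instead of an endpoint. Felzenszwalb and McAllester regard the model as beyond the reach of shortest path methods, but they do not prove that reformulations of this kind must fail.

Here we prove it. We allow any finite set of additive rules in which the weight of a rule is a constant plus at most one segment cost. The statements can mean anything, and the rules can be cyclic. We require that the lightest derivation have the right weight, to within $n^{-\epsilon}$, for every table of non-negative segment costs. When curves can have $\Theta(n)$ segments we obtain two results.

- Every formulation has $\Omega(n^6/\log^3 n)$ rules. The original rules are optimal up to this logarithmic factor.
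- Every formulation as a shortest path problem has $n^{\Omega(\log n)}$ rules, and $n^{O(\log n)}$ rules suffice. For this model, passing from graphs to derivations is necessary for polynomial size.

The usual lower bounds for dynamic programming (Jerrum & Snir, 1982; Jukna, 2015) examine which sets of input variables form feasible solutions. For the curves in our proofs the feasible solutions are just the paths in a small acyclic graph. All of the difficulty comes from the shape costs, which are constants fixed by the model. Our arguments extract the lower bounds from the numerical behavior of these constants.

The results concern the size of a rule set. They do not bound the running time of arbitrary algorithms, and a search with a very accurate heuristic may visit few rules. We also treat the segment costs as an arbitrary table, without asking whether they come from the gradient of an image.

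### 1.1 Pipelines of Shortest Path Problems

There is a natural compromise between a single graph search and a fully compositional model. A first stage uses shortest paths to find short curves, a second stage uses those curves as edges, and so on. We show that the smallest such pipeline with $s\le\log n$ stages has $n^{\Theta((\log n)/s)}$ rules. A pipeline of polynomial size therefore needs $\Omega(\log n)$ stages, a constant fraction of the number of levels in the model.

### 1.2 Overview

Section 2 defines the problem and gives the upper bounds. Section 3 constructs a family of curves, and Section 4 shows that parts of their derivations can be exchanged. In Section 5 we bound the number of curves that can share a complicated partial derivation. The two lower bounds are proved in Sections 6 and 7. Section 8 compares the arguments with earlier work, and Section 9 concludes.

## 2. Formulations of the Salient Curve Problem

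Fix an integer $k\ge1$ and real numbers $\lambda,\mu>0$. The pixels are the points of $\{0,\ldots,n-1\}^2$. A *segment* is an unordered pair of pixels at distance between $k$ and $2k$. An *input* assigns a cost $\mathit{seg}(e)\ge0$ to every segment $e$.

Let $g(t)$ be the largest power of two that divides $t$. In a sequence of pixels $\gamma=(p_0,\ldots,p_{2^i})$, the *triple centered at $t$*, for $0<t<2^i$, is
$$(p_{t-g(t)},\;p_t,\;p_{t+g(t)}).$$
The sequence is a *curve of depth $i$* if consecutive pixels form segments and every triple makes an angle of at least $\pi/2$ at its middle point. The *shape cost* of a triple is $\mu$ times the squared sine of this angle. Let $S(\gamma)$ be the sum of the shape costs, and let $|\gamma|=2^i$. The problem is to compute
$$F(\mathit{seg})=\min_\gamma\Big(S(\gamma)-\lambda|\gamma|+\sum_{t=1}^{|\gamma|}\mathit{seg}(p_{t-1},p_t)\Big),$$
where $\gamma$ ranges over curves of depth at most $L$.

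We take $2^L=\Theta(n)$, so the longest curves are comparable to the width of the image. We fix $0<\epsilon\le1$ and assume that $n$ is sufficiently large. Hidden constants may depend on $k,\lambda,\mu,\epsilon$ and the bounds on $2^L/n$. Logarithms are in base two.

**Definition 1 (Formulation).** A *formulation* is a finite set of rules, independent of the input, with a distinguished statement $\mathit{goal}$. Each rule has at most two antecedents. Its weight is a real constant, possibly plus one *data term* $\mathit{seg}(e)$. A derivation is a finite tree of rules, and its weight is the sum of their weights. The formulation has *error $\delta$* if, for every input,

- every derivation of $\mathit{goal}$ has weight at least $F(\mathit{seg})-\delta$, and
- some derivation of $\mathit{goal}$ has weight at most $F(\mathit{seg})+\delta$.

It is *exact* if $\delta=0$.

**Definition 2 (Stages).** A formulation has *$s$ stages* if its statements can be assigned stages in $\{1,\ldots,s\}$ with the following property. In every rule, no antecedent has a higher stage than the conclusion, and at most one has the same stage.

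A formulation with one stage is a shortest path problem. In general each stage is a shortest path problem whose edge weights come from earlier stages. Rules with a bounded number of antecedents and data terms can be split into rules of the above form. This multiplies their number by a constant and adds no stages.

### 2.1 Examples

The formulation of Felzenszwalb and McAllester has the rules
$$\rightarrow_{\mathit{seg}(a,b)}\mathit{curve}(a,b,0),\qquad \mathit{curve}(a,b,i)\rightarrow_{-\lambda2^i}\mathit{goal},$$
$$\mathit{curve}(a,b,i),\ \mathit{curve}(b,c,i)\rightarrow_{\mathit{shape}(a,b,c)}\mathit{curve}(a,c,i+1),$$
where the last rule is subject to the angle condition. The formulation is exact. The endpoints of a curve of depth $i$ are within distance $2k2^i$, so $\sum_{i\le L}O(n^216^i)=O(n^6)$ rules suffice.

For a formulation with $s\le\log n$ stages, let $r=\lceil L/s\rceil$. Stage $\sigma$ handles the depths from $(\sigma-1)r$ to $\min(\sigma r,L)$. Its statements are stacks of at most $r+1$ consecutive curves, each described by its endpoints and depth. There are three kinds of rules.

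1. Push a curve of depth $(\sigma-1)r$. Its weight is a data term if $\sigma=1$. Otherwise it comes from a one-entry stack of stage $\sigma-1$.
2. Join the top two curves if they have equal depth and satisfy the angle condition, paying the shape cost.
3. Derive $\mathit{goal}$ from a one-entry stack of depth $i$, adding $-\lambda2^i$.

A full binary tree of height at most $r$ can be built from left to right with a stack of size $r+1$. The formulation is therefore exact. It has $n^{O(r)}=n^{O((\log n)/s)}$ rules.

## 3. A Family of Curves

From now on we measure coordinates in units of $k$ pixels. We use three kinds of steps: *flat* steps $(1,0)$, *long* steps $(2,0)$ and *diagonal* steps $(1,1)$. Any sequence of $2^i$ such steps satisfies all the angle conditions. Since segments are undirected, we also need a converse.

**Lemma 1.** *A curve whose segments are all of these three kinds is strictly monotone in the $x$ coordinate.*

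*Proof.* Otherwise, among the indices where the horizontal direction reverses, choose $t$ with $g(t)$ smallest. Every other index strictly between $t-g(t)$ and $t+g(t)$ has a smaller value of $g$, so it is not a reversal. One of the vectors $p_t-p_{t-g(t)}$ and $p_{t+g(t)}-p_t$ therefore lies in the cone spanned by $(1,0)$ and $(1,1)$, and the other lies in the opposite cone. Their inner product is negative, which violates the angle condition at $t$. ∎

Reversing a curve preserves its shape cost, so we read these curves from left to right.

Let $\ell=\Theta(n)$ be the largest power of two with $\ell\le2^L$ and $2k\ell\le n$. Our curves have $\ell$ steps, divided into $K$ *blocks*. Here $K$ is a power of two with $4\le K\le n^{\epsilon/300}$, chosen separately for each theorem. Let $z$ be the power of two with $16K\log\ell\le z<32K\log\ell$, and define
$$B=\ell/K,\qquad m=c_0B,\qquad b=B/(4z).$$
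The absolute constant $c_0\le1/32$ is a power of two that is fixed in Lemma 3.

The family $\Gamma$ has one curve for each choice of $u_j,v_j\in\{0,\ldots,m-1\}$ for $0<j<K$. We set $u_0=v_0=u_K=v_K=0$. After $jB$ steps the curve is at the *knot*
$$q_j=\big(j(B+m)+u_j,\ \ j(B/4+m)+v_j\big).$$
Block $j$ goes from $q_{j-1}$ to $q_j$ in $B$ steps and has three parts.

1. A *zigzag* of $B/2$ steps. It consists of $z$ repetitions of $b$ flat steps followed by $b$ diagonal steps.
2. A horizontal part. Its steps are flat, except for a run of $m+u_j-u_{j-1}$ long steps that starts at $x=(j-1)(B+m)+5B/8$.
3. A run of $m+v_j-v_{j-1}$ diagonal steps.

Each of the two variable runs has between $1$ and $2m-1$ steps, and they fit because $m\le B/32$. The curve has width $(1+c_0)\ell<2\ell$ and lies inside the image. All curves in $\Gamma$ have the same first segment and the same last segment.

**Lemma 2.** *Every $\gamma\in\Gamma$ satisfies $S(\gamma)\le\mu(Kz/2+3K\log\ell)\le\lambda\ell/8$.*

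*Proof.* A triple inside the second or third part of a block costs zero. Inside a zigzag, a triple that spans at most $b$ steps is straight. A triple that spans at least $4b$ steps has two halves with equal displacement, so it is also straight. The $z$ triples that span $2b$ steps cost $\mu/2$ each.

Any other triple has a junction between two parts strictly inside its span. There are fewer than $3K$ junctions, and each is strictly inside at most $\log\ell$ triples. This gives the first inequality. The second follows from $K^2\log\ell=o(\ell)$. ∎

The triple centered at knot $j$ is $(q_{j-g(j)},q_j,q_{j+g(j)})$. Let $\Phi$ be the total cost of these *knot triples*. Every other triple lies within a block. Thus $S(\gamma)$ equals $\Phi$ plus a sum of *block terms*, each depending only on two consecutive knots. We regard $\Phi$ as a smooth function of real heights $v_j\in[0,m-1]$.

The *knot tree* is the complete binary tree on $\{1,\ldots,K-1\}$ with root $K/2$, in which an even $j$ has children $j\pm g(j)/2$. The next lemma shows that knots joined in this tree interact, however far apart they are.

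**Lemma 3.** *If $c_0$ is small enough, then for every edge $\{i,j\}$ of the knot tree with $|i-j|\ge2$, and all values of the parameters,*
$$\frac{\partial^2\Phi}{\partial v_i\,\partial v_j}\ge\frac{\mu}{\ell^2}.$$

*Proof.* Consider the collinear points $0,\omega,2\omega$, where $\omega=(1,1/4)$. The signed turning angle $\theta$ is zero there. Its gradient with respect to the three heights is $\rho(1,-2,1)$, where $\rho=16/17$. The Hessian of $\sin^2\theta$ is therefore $2\nabla\theta\nabla\theta^T$. Its entry for the two outer points is $2\rho^2>3/2$. Its entry for the middle point and an outer point is $-4\rho^2>-4$.

Take a knot triple whose indices are $d$ apart. After translation and division by $dB$, it is within $3c_0$ of this configuration in every coordinate. We choose $c_0$ so that both strict inequalities hold throughout that neighborhood.

Now let $i$ be a child of $j$, with $d=|i-j|\ge2$. Exactly two knot triples contain both knots. In the triple centered at $(i+j)/2$ they are the outer points, and the spacing is $d/2$. In the triple centered at $i$ they are the middle point and an outer point, and the spacing is $d$. The mixed derivative is at least
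$$\mu\Big(\frac{3/2}{(dB/2)^2}-\frac{4}{(dB)^2}\Big)=\frac{2\mu}{(dB)^2}\ge\frac{\mu}{\ell^2}.\qquad∎$$

## 4. Exchanging Derivations

For the rest of the paper we fix a formulation with error $\delta\le n^{-\epsilon}$. Its statements have no prescribed meaning, so we first relate its derivations to curves. Let $c(D)$ be the sum of the constants in a derivation $D$. We identify data terms with their segments. Let $U$ be the set of segments that occur in curves of $\Gamma$.

**Lemma 4.** *For every derivation $D$ of $\mathit{goal}$ there is a curve $\eta$ of depth at most $L$, all of whose segments are data terms of $D$, such that*
$$c(D)\ge S(\eta)-\lambda|\eta|-\delta.$$
*If all data terms of $D$ are in $U$, then $c(D)\ge-\lambda\ell-\delta$. If in addition $c(D)<-\lambda\ell/2-\delta$, then $\eta$ is monotone and consists of $\ell$ distinct segments.*

*Proof.* Give cost zero to the data terms of $D$, and a very large cost to all other segments. On this input $F\le c(D)+\delta$. An optimal curve $\eta$ must avoid the expensive segments, which gives the first claim.

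If its segments are in $U$, then $\eta$ is monotone by Lemma 1, so it has fewer than $2\ell$ steps. Since $|\eta|$ is a power of two, either $|\eta|=\ell$ or $|\eta|\le\ell/2$. The other claims follow from $S(\eta)\ge0$. ∎

**Lemma 5.** *For every $\gamma\in\Gamma$ there is a derivation $T_\gamma$ of $\mathit{goal}$ whose data terms are the segments of $\gamma$, each occurring exactly once, with*
$$c(T_\gamma)\le S(\gamma)-\lambda\ell+\delta.$$

*Proof.* Give cost $\lambda/4$ to the segments of $\gamma$, and cost $\lambda2^L+1$ to all others. Some derivation $T$ of $\mathit{goal}$ has weight at most
$$S(\gamma)-\lambda\ell+\lambda\ell/4+\delta. \tag{1}$$
By Lemma 2 this is less than $-\lambda\ell/2-\delta$. Lemma 4 gives $c(T)\ge-\lambda2^L-\delta$, so $T$ uses no segment outside $\gamma$.

The value $c(T)$ is at most the weight of $T$. The last part of Lemma 4 now shows that $T$ uses every segment of $\gamma$, and that $c(T)\ge S(\gamma)-\lambda\ell-\delta$. A repeated segment would add $\lambda/4>2\delta$ to the weight, contradicting (1). The upper bound on $c(T)$ then follows from (1). ∎

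We fix one such $T_\gamma$ for each $\gamma$. Every node of $T_\gamma$ has a *statement*, the conclusion of its rule. It also has a *set* $A\subseteq\gamma$, consisting of the data terms in its subtree. The *shadow* of $A$ is the union of the projections of its segments on the $x$ axis. A *cut point* of $A$ is a boundary point of the shadow that lies strictly between the two ends of the curve.

**Lemma 6 (Exchange).** *Suppose that a node of $T_\gamma$ and a node of $T_{\gamma'}$ have the same statement, and let $A$ and $A'$ be their sets.*

*(a) The sets $\eta=(\gamma\setminus A)\cup A'$ and $\eta'=(\gamma'\setminus A')\cup A$ are monotone curves with $\ell$ steps from $q_0$ to $q_K$. Both unions are disjoint.*

*(b) $S(\eta)+S(\eta')\le S(\gamma)+S(\gamma')+4\delta$.*

*(c) The sets $A$ and $A'$ have the same shadow, and $\gamma$ and $\gamma'$ have the same height at every cut point.*

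*Proof.* Exchanging the two subtrees gives derivations $D$ and $D'$ of $\mathit{goal}$ with
$$c(D)+c(D')\le S(\gamma)+S(\gamma')-2\lambda\ell+2\delta. \tag{2}$$
Each term on the left is at least $-\lambda\ell-\delta$, by Lemma 4. By Lemma 2, each is therefore at most $-3\lambda\ell/4+3\delta<-\lambda\ell/2-\delta$. So each derivation contains a monotone curve with $\ell$ distinct segments. Together they have only $2\ell$ data terms, so each consists of exactly that curve.

The common first segment of $\gamma$ and $\gamma'$ occurs twice in total, and hence once in each new curve. The same holds for the last segment. This proves (a). Part (b) follows from (2) and the first inequality of Lemma 4.

The shadows of the segments of $\eta$ tile the same interval as those of $\gamma$. Hence $A'$ has the same shadow as $A$. At a cut point, $\eta$ passes between a segment of $\gamma$ and a segment of $\gamma'$, so the two heights agree. ∎

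## 5. Wide Nodes

We now measure how much a statement must record about a curve.

**Definition 3 (Width).** Consider a node of $T_\gamma$ with set $A$. A knot $j$, with $0<j<K$, is *inside* if both adjacent blocks are contained in $A$. It is *outside* if both are disjoint from $A$, and *mixed* otherwise. This labeling is the *pattern* of the node. An edge of the knot tree is *crossing* if it joins an inside knot to an outside knot. The *width* of the node is the number of mixed knots plus the number of crossing edges.

Consecutive knots share a block, so an inside knot is never next to an outside knot along the curve. In particular, Lemma 3 applies to every crossing edge.

**Lemma 7.** *Let $C$ be a statement and let $W\ge30$ be an integer. The fraction of $\gamma\in\Gamma$ for which $T_\gamma$ has a node with statement $C$ and width at least $W$ is at most $n^{-\epsilon W/240}$.*

*Proof.* Fix a pattern of width $w\ge W$ with $M$ mixed knots. Let $G\subseteq\Gamma$ be the set of curves whose derivation has a node with statement $C$ and this pattern. We bound $|G|/|\Gamma|$ in two ways.

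*Mixed knots.* We can select $r\ge(M-2)/3$ mixed knots in $\{2,\ldots,K-2\}$ that are congruent modulo three. For each selected $j$, fix the differences $v_{j-1}-v_j$ and $v_{j+1}-v_j$. Also fix all the $u_i$, and all heights outside these groups of three.

The only remaining freedom is to translate the two blocks around each selected knot vertically. Since the knot is mixed, these blocks lie over a cut point. By Lemma 6(c), at most one curve of $G$ agrees with the fixed values. Hence
$$|G|/|\Gamma|\le\big((2m)^2/m^3\big)^r=(4/m)^r\le n^{-\epsilon r/4}.$$

*Crossing edges.* Two crossing edges *conflict* if they share an endpoint, or if some knot triple contains an endpoint of each. For an edge with child $i$ and parent $j$, consider the four knots $i$, $j$, $j-g(j)$ and $j+g(j)$. They include the triples centered at both $i$ and $j$.

If two knots of the tree share a triple, then one of them belongs to the triple centered at the other. So in any conflict, one edge touches the four knots of the other. A knot touches at most three edges of the tree. The conflict graph therefore has average degree at most $24$, and we can select $r'\ge(w-M)/25$ crossing edges without conflicts.

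Let $\alpha_i$ and $\beta_i$ be the height parameters at the inside and outside ends of the $i$-th selected edge. Fix all other parameters, and consider two curves $(\alpha,\beta)$ and $(\alpha',\beta')$ in $G$. The exchange in Lemma 6 swaps the blocks adjacent to the inside ends and retains those adjacent to the outside ends. All other blocks are common to the two curves. The new curves are therefore $(\alpha',\beta)$ and $(\alpha,\beta')$.

No block term depends on both $\alpha$ and $\beta$. No knot triple depends on both $\alpha_i$ and $\beta_{i'}$ with $i\ne i'$. Integrating the mixed derivatives of $\Phi$ gives
$$S(\alpha,\beta)+S(\alpha',\beta')-S(\alpha',\beta)-S(\alpha,\beta')=\sum_i\kappa_i(\alpha_i-\alpha_i')(\beta_i-\beta_i'),$$
where $\kappa_i$ is an average of $\partial^2\Phi/\partial\alpha_i\partial\beta_i$. Lemma 3 gives $\kappa_i\ge\mu/\ell^2$, and Lemma 6(b) says that the left side is at least $-4\delta$.

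If $\alpha+\beta=\alpha'+\beta'$, the right side is $-\sum_i\kappa_i(\alpha_i-\alpha_i')^2$. In this case $|\alpha_i-\alpha_i'|\le2\ell\sqrt{\delta/\mu}$ for every $i$. The vector $\alpha+\beta$ has at most $(2m)^{r'}$ values, so
$$\frac{|G|}{|\Gamma|}\le\left(\frac{2m\,(2\ell\sqrt{\delta/\mu}+1)}{m^2}\right)^{r'}\le n^{-\epsilon r'/4}.$$
The last step holds because the quantity in parentheses is $O(Kn^{-\epsilon/2})$.

*Summing over patterns.* We have
$$\max(r,r')\ge\frac{3r+25r'}{28}\ge\frac{w-2}{28}\ge\frac{w}{30},$$
so $|G|/|\Gamma|\le n^{-\epsilon w/120}$. A pattern is determined by its mixed knots and one bit for each run of unmixed knots. There are thus at most $K^w2^{w+1}\le(4K)^w$ patterns of width $w$. Since $K\le n^{\epsilon/300}$, the total fraction is at most
$$\sum_{w\ge W}(4n^{-\epsilon/200})^w\le n^{-\epsilon W/240}.\qquad∎$$

## 6. Shortest Paths and Pipelines

A small formulation must avoid wide nodes for most curves. We show that it can do so only by joining large pieces. The *mass* of a node with set $A$ is $|A|/B$, so the root has mass $K$.

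If a node has width $w$ and $I$ inside knots, then
$$I\le|A|/B\le I+w+1. \tag{3}$$
To see this, divide the mass in each block equally between its two ends. An inside knot receives $1$, an outside knot receives $0$, and a mixed knot receives at most $1$. The knots $0$ and $K$ together receive at most $1$.

**Lemma 8 (Splitting).** *Let $W\ge30$ and $a\ge11W$ be integers, and suppose that all nodes of $T_\gamma$ have width less than $W$. Then the subtree of any node of mass at least $2^a$ contains a node with two children, each of mass at least $2^{a-10W}$.*

*Proof.* We first show that no node has mass close to $2^a/3$. For a node of width $w$, at most $3w$ edges of the knot tree leave the set of inside knots. The indicator function of this set is therefore a signed sum of at most $3w+1$ indicator functions of full subtrees. Each such subtree has size one less than a power of two. By (3), the mass is within $4W$ of a sum of at most $3W$ signed powers of two. Write this sum as $2^ay$.

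Let $\|\cdot\|$ denote distance to the nearest integer. For every integer $e$ we have $\sum_{i\ge0}\|2^{i+e}\|\le1$, so $\sum_{i\ge0}\|2^iy\|\le3W$. On the other hand, $\|2^i/3\|=1/3$ for all $i\ge0$. Summing over $0\le i<9W+3$ gives
$$3W\ge(3W+1)-2^{9W+3}\,|y-1/3|.$$
Every mass thus differs from $2^a/3$ by at least $2^{a-9W-3}-4W\ge2^{a-9W-4}$.

Start at the given node and move repeatedly to a child of largest mass. At some step the mass falls below $2^a/3$, and in that step it falls by at least $2^{a-9W-3}$. The rule itself accounts for at most one segment. So there is a second child, with mass at least $2^{a-9W-3}-1\ge2^{a-10W}$. The child we moved to has at least as much mass. ∎

**Theorem 9.** *For $1\le s\le\log n$, every formulation with $s$ stages and error at most $n^{-\epsilon}$ has $n^{\Omega((\log n)/s)}$ rules. There is an exact formulation with $s$ stages and $n^{O((\log n)/s)}$ rules.*

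*Proof.* The upper bound is in Section 2.1. For the lower bound, let $K=2^h$ be the largest power of two that is at most $n^{\epsilon/300}$, and let $W=\lfloor h/(11s)\rfloor$.

If $W<30$, then $(\log n)/s=O(1)$. In this case it suffices that there are at least $\ell$ rules, which follows from Lemma 5.

Suppose that $W\ge30$ and that some $T_\gamma$ has no node of width at least $W$. Apply Lemma 8 at the root with $a=h$. Stages never increase as we descend, and at least one of the two children we obtain has a lower stage than its parent. Apply the lemma to that child with $a=h-10W$, and continue. Since $h-10W(s-1)\ge11W$, we can do this $s$ times. We reach a statement whose stage is at most zero, a contradiction.

Every $T_\gamma$ therefore has a node of width at least $W$. By Lemma 7, at least $n^{\epsilon W/240}$ different statements occur at these nodes. Each is the conclusion of a different rule. ∎

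## 7. General Formulations

When any number of stages is allowed, wide nodes can be avoided. We then use Lemma 8 to find a rule that joins two large pieces in the interior of the curve. Such a rule sees three transitions: into the first piece, between the pieces, and out of the second.

Each transition will cost two factors of about $n$. One comes from the height of the curve there. The other comes from the number of steps taken so far. Lemma 6(c) says nothing about this second quantity, and the purpose of the zigzags is to reveal it.

Fix an integer $W\ge30$. A *stretch* is a sequence of $2W+1$ consecutive blocks.

**Lemma 10 (Alignment).** *In Lemma 6, suppose that both nodes have width less than $W$. Consider a stretch of $\gamma$ that is contained in $A$ or disjoint from $A$. In the new curve that receives it, the stretch starts at an index divisible by $b$. The same holds for $\gamma'$ and $A'$.*

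*Proof.* Call a block of $\gamma$ *whole* if it is contained in $A$ or disjoint from $A$, and likewise for $\gamma'$. If block $j<K$ is not whole, then knot $j$ is mixed. The two curves therefore have at least $2K-2W$ whole blocks in total. These appear without overlap in $\eta$ and $\eta'$. Let $Y$ be the number of them that start there at an index not divisible by $b$.

A zigzag has $2z-1$ corners, spaced $b$ steps apart. If a corner has index $t$ with $g(t)\le b$, the triple centered there costs $\mu/2$. This holds for at least $z-1$ corners when the block starts at a multiple of $b$. Otherwise it holds for all $2z-1$ corners. By Lemmas 2 and 6(b),
$$\frac\mu2\big((2K-2W)(z-1)+Yz\big)\le S(\eta)+S(\eta')\le\mu(Kz+6K\log\ell)+4\delta.$$
Rearranging gives
$$Yz\le2Wz+2K+12K\log\ell+8\delta/\mu<(2W+1)z.$$
If the stretch started at an index not divisible by $b$, all of its $2W+1$ blocks would be counted in $Y$. ∎

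**Theorem 11.** *Every formulation with error at most $n^{-\epsilon}$ has $\Omega(n^6/\log^3n)$ rules.*

*Proof.* Let $W=\lceil1680/\epsilon\rceil$ and $K=2^{31W}$. These are constants, so $m=\Theta(n)$ and $m/b=O(\log n)$.

We count only rules that occur in some $T_\gamma$, and we may assume that there are at most $n^6$ of them. Call $\gamma$ *narrow* if all nodes of $T_\gamma$ have width less than $W$. By Lemma 7, the fraction of curves that are not narrow is at most $n^6n^{-7}\le1/2$.

*Choosing a rule.* Let $\gamma$ be narrow. Apply Lemma 8 at the root with $a=31W$. Apply it to both resulting children with $a=21W$, and to the four resulting nodes with $a=11W$. We obtain four nodes with disjoint sets, each with two children of mass at least $2^W$. Keep three of these nodes.

By (3), each of their six children has at least $2^W-W$ inside knots. These form at most $W$ runs of consecutive knots, so some run has at least $2W$ knots. The set of each child therefore contains a stretch. Choose one stretch for each child. The six stretches have no blocks in common.

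One of the three nodes owns neither the leftmost nor the rightmost stretch. For this node we have four stretches $J_0,J_1,J_2,J_3$, in order from left to right. The set of one child contains $J_1$, the set of the other contains $J_2$, and both sets are disjoint from $J_0$ and $J_3$.

The *record* of $\gamma$ consists of the rule at this node, the choice of which child contains $J_1$, and the block numbers of the four stretches. Each rule occurs in $O(1)$ records. It remains to show that each record belongs to a fraction $O(\log^3n/n^6)$ of $\Gamma$.

*Translating the transitions.* Fix a record. For $i=1,2,3$, let *window $i$* be the set of knots from the right end of $J_{i-1}$ to the left end of $J_i$, inclusive. The windows are non-empty and disjoint, and they avoid the knots $0$ and $K$.

Divide $\Gamma$ into classes by fixing all parameters outside the windows, and the relative positions of the knots within each window. There are at most $(2m)^{2K-8}$ classes. Two curves $\gamma,\gamma'$ in the same class differ by a translation of the knots in each window. Suppose that both are narrow and have the given record, and let $(\sigma,\tau)$ be the translation in window $i$. We claim that
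$$b\text{ divides }\sigma,\qquad\text{and}\qquad\sigma=0\text{ implies }\tau=0. \tag{4}$$

Let the window consist of the knots $j,\ldots,j'$. One of the two children has a set that contains one of $J_{i-1},J_i$ and is disjoint from the other. Apply Lemma 6 to this child in $T_\gamma$ and $T_{\gamma'}$. One of the new curves, say $\eta$, contains the stretch $J_{i-1}$ of $\gamma$ and, later, the stretch $J_i$ of $\gamma'$. By Lemma 10, the number of steps of $\eta$ between these stretches is divisible by $b$.

This number is the horizontal distance from $q_j(\gamma)$ to $q_{j'}(\gamma')$, minus the number of long steps of $\eta$ in between. The distance exceeds the corresponding distance in $\gamma$ by $\sigma$. The long steps of $\gamma$ and $\gamma'$ in this range are those of blocks $j+1,\ldots,j'$. Their runs start at fixed $x$ coordinates and have the same lengths in both curves. So $\gamma$, $\gamma'$ and $\eta$ have long steps over exactly the same intervals in this range.

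The number of steps of $\eta$ between the stretches is therefore $(j'-j)B+\sigma$. Since $b$ divides $B$, it also divides $\sigma$.

Now suppose that $\sigma=0$. Between knots $j$ and $j'$, the curve $\gamma'$ is a vertical translate of $\gamma$ by $\tau$. This closed portion lies over a cut point, because just one of the two adjacent stretches belongs to the child's set. Lemma 6(c) gives $\tau=0$, which proves (4).

*Counting.* By (4), each class has at most $\lceil m/b\rceil^3$ narrow curves with the given record. Since $|\Gamma|=m^{2K-2}$, the fraction of curves with this record is at most
$$2^{2K}m^{-6}\lceil m/b\rceil^3=O(\log^3n/n^6).\qquad∎$$

### 7.1 Heuristic Search

The rules counted in this proof are all nearly optimal on a single input.

**Corollary 12.** *There is an input on which every exact formulation has $\Omega(n^6/\log^3n)$ distinct rules that occur in derivations of $\mathit{goal}$ with weight at most $F+O(\log n)$.*

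*Proof.* Use the family from Theorem 11 with $\epsilon=1$. Give cost zero to the segments of $U$ and cost $\lambda2^L$ to all others. Lemma 1 implies that $F\ge-\lambda\ell$. By Lemmas 2 and 5, every $T_\gamma$ has weight at most $-\lambda\ell+O(\log n)$. The proof of Theorem 11 counted only rules in these derivations. ∎

With a monotone heuristic that vanishes at the goal, A\*LD expands every statement whose lightest weight plus heuristic value is below the optimum (Felzenszwalb & McAllester, 2007, Theorem 3). Suppose that, on this input, the heuristic underestimates the remaining weight at every other statement by a large enough multiple of $\log n$. Then A\*LD applies all of these rules, whichever exact formulation is used. For comparison, the optimum has magnitude $\Theta(n)$.

## 8. Other Lower Bound Methods

Acyclic additive rules are essentially circuits over the $(\min,+)$ semiring. The method of exchanging subtrees, and counting the solutions that share a gate, comes from the work of Schnorr (1976) and Jerrum and Snir (1982). Jukna (2015) and Jukna and Seiwert (2019) use it to study dynamic programming. Komarath, Mittal, and Sarma (2026) study circuits and branching programs over this semiring.

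Hrubeš and Yehudayoff (2016) proved a tight quasi-polynomial separation between monotone arithmetic circuits and branching programs, using a polynomial built on a binary tree. It was therefore known that composition can be much more concise than paths. Their proof relates the boundary of a set in a binary tree to the binary expansion of its size, and Lemma 8 adapts this idea. Our count of stages is related to the Strahler number of a derivation (Esparza, Luttenberger, & Schlund, 2014).

Komarath, Pandey, and Rahul (2022) showed that treewidth and pathwidth determine the monotone complexity of graph homomorphism polynomials. The triples of a curve form a graph of treewidth two, and each point has $n^2$ positions. This suggests the exponent six. In their setting, however, every edge of the graph carries its own input variables. In the salient curve problem only consecutive points carry variables, and a segment's variable does not say where in the curve it occurs.

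This difference matters. If we keep only our three kinds of segments and erase the shape costs, there is a shortest path formulation with $O(n^3)$ rules. Its statements record a pixel and a number of steps. No argument that looks only at the feasible sets of these segments can prove our bounds. Lemmas 7 and 10 recover the missing information from the shape costs.

The inequality used for crossing edges is a discrete form of the monotonicity of optimal transport plans. Parametrizing a monotone set by $\alpha+\beta$ is due to Minty (1962). McCann, Pass, and Warren (2012) used this device for costs with non-degenerate mixed derivatives.

## 9. Conclusion

We have shown that the original rules for compositional salient curves are nearly as few as possible among additive formulations. We have also determined, up to a constant in the exponent, the price of replacing them by shortest path problems. Both conclusions hold when an additive error of $n^{-\epsilon}$ is allowed.

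Our constants are far too small to say anything about images of practical size, and a factor of $\log^3n$ remains between the bounds for general formulations. The proofs also leave open the effect of allowing a constant error or non-additive weight functions, and of restricting the segment costs to those produced by a particular image filter.
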